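# The price of a Bernstein–von Mises theorem for priors that do not depend on the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two Gaussian models we find the exact trade-off between the rate at which a posterior recovers a function and the rate at which it recovers one coefficient. The prior is arbitrary, except that it may not depend on one feature of the design.

In the sequence model this feature is a single additional linear measurement of regularity $\gamma\ge0$. Uniformly over such measurements and over parameters of regularity $\beta$, a posterior can both contract at the rate belonging to regularity $\alpha\in(0,\beta]$ and be $\sqrt n$-consistent for the first coordinate if and only if $\alpha\le\beta+\gamma-1/2$. For $\gamma<1/2$, the usual prior mass condition at the minimax rate, at a single point, forces the worst-case coverage of equal-tailed credible intervals for this coordinate to zero.

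In partially linear regression on a regular $d$-dimensional design the feature is the treatment assignment, with a propensity score of regularity $\gamma$, and the threshold is $\alpha\le\beta+\gamma-d/2$. If $\gamma<d/2$, no fixed prior that charges the open Hölder ball of the model is uniformly $\sqrt n$-consistent for the treatment effect, however large $\beta$ is.

---

Szabó, van der Vaart and van Zanten [22] doubt that the Bernstein–von Mises theorem of Castillo and Nickl [6] can settle the problem of nonparametric uncertainty quantification. That theorem holds in a space $\mathbb H$ with a norm so weak that the bias is invisible. Ray [14] proved that the adaptive priors of [21, 22] satisfy it in the direct white noise model, where they also contract at nearly the minimax rate. It may therefore seem that one posterior can balance bias and variance for the function and be free of bias for its smooth functionals.

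We show that this is possible only if the design is smooth or the prior is matched to it. A posterior that contracts quickly must be biased at high frequencies, and a rough design carries this bias into the smoothest functionals. Such effects are known for particular priors. Here they are proved for all priors that do not depend on the relevant part of the design, with matching upper bounds. Thus undersmoothing, a familiar sufficient condition in Bernstein–von Mises theorems, is necessary in these models.

Sections 1–3 concern the sequence model of [21] and Section 4 concerns regression. Three lemmas are collected in Section 5. Earlier work is discussed in the last section.

## 1. Bias versus spread in the sequence model

Let $p\ge0$, $\kappa_i=i^{-p}$ and $K\theta=(\kappa_i\theta_i)$ for $\theta\in\ell^2$. We observe
$$
X_i=\kappa_i\theta_i+n^{-1/2}Z_i\quad(i\ge1),\qquad Y=\langle\psi,K\theta\rangle+n^{-1/2}Z_0, \tag{1.1}
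$$
with independent standard normal $Z_i$. This is the model of [21] with one more real observation. The vector $\psi$ is known and the likelihood is correctly specified. For $\beta>0$ and $\gamma\ge0$ put
$$
\Theta^\beta=\{\theta: i^{1/2+\beta}|\theta_i|\le1\ \forall i\},\qquad
\Theta^\beta_{ss}=\{\theta:\tfrac12\le i^{1/2+\beta}|\theta_i|\le1\ \forall i\},
$$
and $S^\gamma=\{\psi:\sum_i i^{2\gamma}\psi_i^2\le1\}$. The elements of $\Theta_{ss}^\beta$ are self-similar, and hence have polished tails, in the sense of [21]. We write $\|\cdot\|$ for the $\ell^2$-norm and $\|\theta\|_{\mathbb H}^2=\sum_i\omega_i\kappa_i^2\theta_i^2$, for fixed summable weights $\omega_i>0$.

The posterior of a prior on $\ell^2$ that does not depend on $\psi$ can be written, for every $r\ge1$, as
$$
Q_n(d\theta)\propto\exp\Big(-\frac n2\sum_{i\le r}(X_i-\kappa_i\theta_i)^2-\frac n2\big(Y-\langle\psi,K\theta\rangle\big)^2\Big)\,\mu_n(d\theta\mid X_{r+1},X_{r+2},\ldots). \tag{1.2}
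$$
A *procedure* is any $Q_n$ of the form (1.2) with $r=1$, where $\mu_n$ is an arbitrary Markov kernel that does not depend on $\psi$. The empirical Bayes posterior of [21], updated with $Y$, is a procedure, because the estimator of the regularity used there does not involve $X_1$. The same is true of its undersmoothed versions. Priors may depend on $n$ unless stated otherwise.

Fix a sequence $M_n\gtrsim N_n:=n^{1/(1+2\beta+2p)}$ and set
$$
\rho_n=M_n^{p+1/2}/\sqrt n,\qquad \delta_n=M_n^{-\beta-\gamma-p}. \tag{1.3}
$$
Every rate that is not faster than the minimax rate is of the form $\rho_n$. Contraction at a rate means that the expected posterior mass outside the ball around the truth, of radius $L_n$ times that rate, tends to zero for every $L_n\to\infty$.

**Theorem 1.1.**

(i) *Suppose that $\sqrt n\delta_n\to\infty$ and $\varepsilon_n=o(\delta_n)$. Then every procedure satisfies*
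$$
\inf_{\theta_0\in\Theta^\beta_{ss},\ \psi\in S^\gamma}\mathrm E_{\theta_0,\psi}\,Q_n\big(|\theta_1-\theta_{0,1}|\le\varepsilon_n,\ \|\theta-\theta_0\|\le\rho_n\big)\to0 .
$$

(ii) *Let the prior be flat on the first $\lceil M_n\rceil$ coordinates and set the others to zero. Uniformly over $\Theta^\beta\times S^\gamma$, the posterior contracts at rate $\rho_n$ in $\ell^2$ and at rate $n^{-1/2}\vee\delta_n$ in $\mathbb H$. It is Gaussian, and its covariance equals the sampling covariance of its mean. If $\sqrt n\delta_n\to0$, the bias of this mean is uniformly $o(n^{-1/2})$ in $\mathbb H$.*

The flat priors here and in Section 4 can be replaced by proper Gaussian priors with sufficiently large variance, which changes the posterior by $o_P(1)$ in total variation.

The hypotheses of (i) remain true if $\varepsilon_n$ and $M_n$ are multiplied by a factor that grows sufficiently slowly. Hence (i) excludes $(\varepsilon_n,\rho_n)$ as a pair of uniform contraction rates. Take $M_n=n^{1/(1+2\alpha+2p)}$ with $0<\alpha\le\beta$. Then the rate $n^{-\alpha/(1+2\alpha+2p)}$ for $\theta$ can be combined with the rate $n^{-1/2}$ for $\theta_1$ if and only if
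$$
\alpha\le\beta+\gamma-\tfrac12 .
$$
For $\gamma=0$ the price is half a derivative. Estimators do not pay this price, since $X_1$ estimates $\theta_1$ at the parametric rate however the other coordinates are estimated.

**Proof.** For (i) we construct a random pair $(\theta_0,\psi)$, in the generality needed in the next two sections.

Let $\Theta$ be $\Theta^\beta$ or $\Theta^\beta_{ss}$, and let $Q_n$ have the form (1.2). Fix $\phi\ne0$ supported in $\{1,\ldots,r\}$ and $c\in(0,1]$ with $\sum_i i^{2\gamma}\phi_i^2+c^2\le1$. Fix $g\in\Theta$ such that $g+sK^{-1}\phi\in\Theta$ for all small $s>0$.

Choose integers $m$ with $m/M_n\to\infty$ so slowly that $m^{-\beta-\gamma-p}\gg\varepsilon_n\vee n^{-1/2}$. Put $J=\{m,\ldots,2m-1\}$ and
$$
\delta=c\sum_{i\in J}i^{-1-\beta-\gamma-p}\asymp m^{-\beta-\gamma-p},\qquad b=\sqrt n\,m^{-1/2-\beta-p}\to0,\qquad \nu=\frac1{2+2\|\phi\|^2}.
$$

Let $\sigma$ be uniform on $[0,1]$. Let $(\xi_i,\xi_i')_{i\in J}$ be the random signs of Lemma 5.2, which have correlation $-\sigma$ given $\sigma$. Define $\theta_0$ and $\psi$ by
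$$
\theta_{0,i}=\xi_i\,i^{-1/2-\beta},\qquad\psi_i=c\,\xi_i'\,i^{-1/2-\gamma}\qquad(i\in J),
$$
$$
\theta_{0,i}=g_i+\sigma\delta\nu\phi_i/\kappa_i,\qquad\psi_i=\phi_i\qquad(i\notin J).
$$
For large $n$ this pair belongs to $\Theta\times S^\gamma$. Write
$$
a(\theta)=\langle\phi,K(\theta-g)\rangle,\qquad u(\theta)=(\sqrt n\kappa_i\theta_i)_{i\in J}.
$$
We claim that, for every $\eta_n\to0$, in probability under the joint law of the pair and the data,
$$
Q_n\big(|a(\theta)-a(\theta_0)|\le\eta_n\delta,\ \|u(\theta)\|\le\eta_n\sqrt m\big)\to0. \tag{1.4}
$$

We apply Lemma 5.1 with $t(\theta)=a(\theta)/(\delta\nu\|\phi\|^2)$, so that $t(\theta_0)=\sigma$, and with
$$
G=\{\theta:-1\le t(\theta)\le2,\ \|u(\theta)\|\le\eta_n\sqrt m\}.
$$
Let $\mathcal F$ be generated by $Z_1,\ldots,Z_r$ and $(X_i)_{i>r}$. It is independent of $\sigma$.

Given $\sigma$, the products $\xi_i\xi_i'$ are independent with mean $-\sigma$. Therefore
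$$
Y':=Y-\langle\phi,Kg\rangle=\sigma\delta\nu\|\phi\|^2-\sigma\delta+e,\qquad e=O_P(\delta m^{-1/2}+n^{-1/2})=o_P(\delta).
$$
Put $W(\theta)=n\delta\sum_{i\in J}\psi_i\kappa_i\theta_i$. Up to terms free of $\theta$, the exponent in (1.2) equals
$$
\Big[-\frac n2\sum_{i\le r}(\kappa_ig_i+n^{-1/2}Z_i-\kappa_i\theta_i)^2-\frac n2a^2\Big]+n\sigma\delta\nu a+nY'a+\frac{(Y'-a)W}{\delta}-\frac{W^2}{2n\delta^2}.
$$
The bracket is $\mathcal F$-measurable and nonpositive, and we absorb its exponential into $\mu_n$. Since $\nu+\nu\|\phi\|^2-1=-1/2$, the other terms add up to $-\Lambda\sigma t+R$, where
$$
\Lambda=\tfrac12n\delta^2\nu\|\phi\|^2\to\infty,\qquad R=nea+\frac{(Y'-a)W}\delta-\frac{W^2}{2n\delta^2}.
$$
On $G$ we have $|a|\le\delta$, and $|Y'|\le2\delta$ with probability tending to one. This gives (5.1).

To verify (5.2), write $W(\theta)=\langle\xi',z\rangle$ with $z_i=c\sqrt n\,\delta\, i^{-1/2-\gamma}u_i(\theta)$. On $G$ we have $\|z\|\le\eta_n\sqrt n\,\delta m^{-\gamma}$. Lemma 5.2, with $T_i=\sqrt nX_i$ for $i\in J$, shows that for fixed $s$, uniformly on $G$,
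$$
\log\mathrm E(e^{sW(\theta)}\mid\mathcal F)\le|s|\,b\|T\|\|z\|+\tfrac12s^2\|z\|^2=O_P(\eta_nn\delta^2)=o_P(\Lambda).
$$
Here we used $b\sqrt m\,m^{-\gamma}\asymp\sqrt n\delta$. This proves (1.4).

Now take $\Theta=\Theta_{ss}^\beta$, $r=1$, any $g\in\Theta$ and $\phi=(\pm1/2,0,\ldots)$, with the sign chosen to meet the condition on $g$. If $|\theta_1-\theta_{0,1}|\le\varepsilon_n$, then $|a(\theta)-a(\theta_0)|=o(\delta)$. If $\|\theta-\theta_0\|\le\rho_n$, then
$$
\|u(\theta)\|\le b\sqrt m+\sqrt n\,m^{-p}\rho_n=\big(b+(M_n/m)^{p+1/2}\big)\sqrt m=o(\sqrt m).
$$
The infimum in (i) is at most the average over the random pair, so (i) follows from (1.4).

For (ii) let $M=\lceil M_n\rceil$ and $x=K\theta$, and denote the first $M$ coordinates of a vector by a bar. Put $A=I+\bar\psi\bar\psi^T$. The posterior of $\bar x$ is normal with covariance $A^{-1}/n$ and mean
$$
\bar x_0+\frac{B\bar\psi}{1+\|\bar\psi\|^2}+n^{-1/2}A^{-1}(\bar Z+Z_0\bar\psi),\qquad B=\sum_{i>M}\psi_ix_{0,i}.
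$$
The random term also has covariance $A^{-1}/n$, and $|B|\lesssim\delta_n$ by the Cauchy–Schwarz inequality. Hence, for $i\le M$,
$$
\mathrm E\int(x_i-x_{0,i})^2\,dQ_n\le2/n+B^2\psi_i^2 .
$$
Summing with weights $i^{2p}$ and adding the tail gives a multiple of $M^{2p+1}/n+M^{-2\beta}\lesssim\rho_n^2$. With weights $\omega_i$ the sum is $O(n^{-1}+\delta_n^2)$, and the tail is at most $M^{-1-2\beta-2p}\sum_{i>M}\omega_i=o(1/n)$. The same bounds show that the squared bias in $\mathbb H$ is $O(\delta_n^2)+o(1/n)$. ∎

## 2. Hierarchical Bayes credible intervals

Theorem 1.1 says that one of two rates must fail. For priors that satisfy the prior mass condition of [10] we can say which one. The condition is needed at only one point, which for the class $\Theta^\beta$ may be the origin.

**Theorem 2.1.** *Let $\Theta$ be $\Theta^\beta$ or $\Theta^\beta_{ss}$, let $\sqrt n\delta_n\to\infty$ and let $\varepsilon_n=o(\delta_n)$. Suppose that the priors $\Pi_n$ do not depend on $\psi$ and that, for some $g\in\Theta$ and all large $n$,*
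$$
\Pi_n\big(\theta:n\|K(\theta-g)\|^2\le M_n\big)\ge e^{-M_n}. \tag{2.1}
$$
*Then there are pairs $(\theta_0,\psi)\in\Theta\times S^\gamma$, depending on $n$, under which $Q_n(|\theta_1-\theta_{0,1}|\le\varepsilon_n)\to0$ in probability, and every equal-tailed credible interval for $\theta_1$ of fixed level has coverage tending to zero.*

**Proof.** By enlarging $\varepsilon_n$ we may assume that $\sqrt n\varepsilon_n\to\infty$. Construct the random pair of Section 1 from $g$. Each of its realizations satisfies
$$
n\|K(\theta_0-g)\|^2\lesssim nm^{-2\beta-2p}\lesssim M_n.
$$
The observation $\sqrt n(X,Y)$ is a Gaussian shift with mean $\sqrt n(K\theta,\langle\psi,K\theta\rangle)$, and $\|\psi\|\le1$. Thus the hypothesis of Lemma 5.3 holds with $M$ a multiple of $M_n$. Apply that lemma to the projection on the coordinates in $J$. Since $\|u(\theta_0)\|\le b\sqrt m$, there is a sequence $\eta_n\to0$ such that
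$$
Q_n\big(\|u(\theta)\|>\eta_n\sqrt m\big)\to0\quad\text{in probability}. \tag{2.2}
$$
Together with (1.4) for $\phi=(\pm1/2,0,\ldots)$, this shows that $\mathrm EQ_n(|\theta_1-\theta_{0,1}|\le\varepsilon_n)$ tends to zero on average over the pair. It therefore tends to zero along some deterministic sequence of pairs, which we now fix.

Let $q_+$ and $q_-$ be the posterior probabilities of $\{\theta_1>\theta_{0,1}+\varepsilon_n\}$ and $\{\theta_1<\theta_{0,1}-\varepsilon_n\}$. Suppose that the interval between the $\tau$- and $(1-\tau)$-quantiles contains $\theta_{0,1}$. Then, outside an event of vanishing probability, both $q_+$ and $q_-$ are at least $\tau/2$, and so $|\log(q_+/q_-)|\le\log(2/\tau)$.

Given all observations except $X_1$, the posterior is proportional to $e^{\sqrt nZ_1\theta_1}$ times a fixed measure. If both $q_\pm$ are positive, $\log(q_+/q_-)$ therefore increases in $Z_1$ with slope at least $2\sqrt n\varepsilon_n$. It falls in a given bounded interval with probability $O(1/(\sqrt n\varepsilon_n))$, which tends to zero. ∎

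The theorem applies to the hierarchical prior of [22],
$$
\Pi=\int\bigotimes_iN(0,i^{-1-2\alpha})\,\lambda(\alpha)\,d\alpha,
$$
if $\lambda$ is bounded away from zero near $\beta$. To see this, let $\beta-1/\log n\le\alpha\le\beta$ and $g\in\Theta^\beta$. For $i\le N_n$, the event $\sqrt n\kappa_i|\theta_i-g_i|\le1$ has conditional prior probability at least a multiple of $(i/N_n)^{1/2+\beta+p}$. The product of these probabilities is at least $e^{-CN_n}$. By Markov's inequality, the other coordinates contribute $O(N_n)$ to $n\|K(\theta-g)\|^2$ with probability at least $1/2$. The range of $\alpha$ has mass at least a multiple of $1/\log n$.

So (2.1) holds at every $g\in\Theta^\beta$, with $M_n$ a multiple of $N_n$. For every $\gamma<1/2$, the worst-case coverage of the hierarchical Bayes interval for $\theta_1$ thus tends to zero, even over self-similar parameters.

## 3. Fixed parameters and the space $\mathbb H$

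The unfavourable pairs found so far change with $n$. The Bernstein–von Mises theorem in $\mathbb H$ also fails at fixed pairs. Equip $\Theta^\beta_{ss}\times S^\gamma$ with the metric of $\ell^2\times\ell^2$, under which it is complete.

**Theorem 3.1.** *Let $\sqrt n\delta_n\to\infty$ and $\varepsilon_n=o(\delta_n)$, and let $\Pi_n$ be priors that do not depend on $\psi$. For all $(\theta_0,\psi)$ in a dense $G_\delta$ subset of $\Theta^\beta_{ss}\times S^\gamma$,*
$$
\liminf_{n\to\infty}\mathrm E_{\theta_0,\psi}\,Q_n\big(\|\theta-\theta_0\|_{\mathbb H}\le\varepsilon_n,\ \|\theta-\theta_0\|\le\rho_n\big)=0 .
$$
*If (2.1) holds at every $g\in\Theta_{ss}^\beta$, the restriction $\|\theta-\theta_0\|\le\rho_n$ can be omitted.*

**Proof.** Denote the expectation by $F_n(\theta_0,\psi)$. The law of the data is continuous in $(\theta_0,\psi)$ for total variation. For given data, so is $Q_n$ as a function of $\psi$, by dominated convergence in (1.2). Since the balls are closed and $\|\cdot\|_{\mathbb H}\lesssim\|\cdot\|$, the function $F_n$ is upper semicontinuous. Hence the sets
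$$
O_l=\bigcup_{n\ge l}\{F_n<1/l\}
$$
are open.

Consider pairs $(g,\phi)$ for which $\phi\ne0$ has finite support, $\sum_i i^{2\gamma}\phi_i^2<1$, and $g$ satisfies the inequalities defining $\Theta^\beta_{ss}$ strictly on the support of $\phi$. These pairs are dense. For each of them the construction of Section 1 is available, because a posterior has the form (1.2) for every $r$. The random pair lies within distance $c+o(1)$ of $(g,\phi)$, and $c$ may be arbitrarily small.

We have $|a(\theta)-a(\theta_0)|\lesssim\|\theta-\theta_0\|_{\mathbb H}$. As in Section 1, (1.4) then shows that the average of $F_n$ over the random pair tends to zero. For the last assertion use (2.2) in place of the restriction in $\ell^2$. Thus every $O_l$ is dense, and Baire's theorem completes the proof. ∎

For example, take $p=\gamma=0$ and the hierarchical prior. For any $\varepsilon_n=o(n^{-\beta/(1+2\beta)})$ there are a fixed self-similar parameter and a fixed measurement for which the posterior does not contract at rate $\varepsilon_n$ in $\mathbb H$. After one more observation, the weak norm need not improve on the nonparametric rate at all.

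## 4. Partially linear regression

In semiparametric regression, ordinary confounding takes the place of the additional measurement. We observe $(U_l,Y_l)$ with
$$
Y_l=aU_l+f(v_l)+Z_l,\qquad l=1,\ldots,n.
$$
The treatments $U_l\in\{-1,1\}$ are independent with $\mathrm EU_l=w(v_l)$, so that $(1+w)/2$ is the propensity score. The errors are independent standard normal and independent of the treatments.

The points $v_l\in[0,1]^d$ are fixed and *regular*: for some constant $C$, every subcube of volume $V\ge C/n$ contains between $nV/C$ and $CnV$ of them. A grid is regular.

For $\beta>0$ and $\gamma\ge0$, the model $\mathcal M$ consists of the triples $(a,f,w)$ with
$$
|a|\le1,\qquad\|f\|_{C^\beta}\le1,\qquad\|w\|_{C^\gamma}\le1/2 .
$$
These are Hölder norms, and $\|\cdot\|_{C^0}$ is the uniform norm. We identify a function with the vector of its values at the design points, write $|\cdot|$ for the Euclidean norm, and put $\|f\|_n=|f|/\sqrt n$.

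The prior $\Pi_n$ on $(a,f)$ may depend on $n$ and on the points $v_l$, but not on $w$ or the observations. This includes every joint prior under which $(a,f)$ is independent of $w$. The posterior is again denoted by $Q_n$.

**Theorem 4.1.** *Let $n^{-\beta/(2\beta+d)}\lesssim\rho_n\to0$ and put*
$$
\delta_n=(n\rho_n^2)^{-(\beta+\gamma)/d}.
$$
*In (i) and (ii) suppose that $\sqrt n\delta_n\to\infty$ and $\varepsilon_n=o(\delta_n)$.*

(i) *For every sequence of priors,*
$$
\inf_{\mathcal M}\mathrm E\,Q_n\big(|a-a_0|\le\varepsilon_n,\ \|f-f_0\|_n\le\rho_n\big)\to0 .
$$

(ii) *Suppose that there are $(a_*,g)$, possibly depending on $n$, with $\limsup_n\big(|a_*|\vee\|g\|_{C^\beta}\big)<1$ and*
$$
\Pi_n\big(|a-a_*|+\|f-g\|_n\le\rho_n\big)\ge e^{-n\rho_n^2}
$$
*for large $n$. Then*
$$
\inf_{\mathcal M}\mathrm E\,Q_n\big(|a-a_0|\le\varepsilon_n\big)\to0. \tag{4.1}
$$

(iii) *There are priors whose posteriors contract, uniformly over $\mathcal M$, at rate $\rho_n$ for $f$ in $\|\cdot\|_n$ and at rate $n^{-1/2}\vee\delta_n$ for $a$. If $\sqrt n\delta_n\to0$, their equal-tailed credible intervals for $a$ have asymptotically exact coverage, uniformly over $\mathcal M$.*

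In particular, for $0<\alpha\le\beta$, the rate $n^{-\alpha/(2\alpha+d)}$ for $f$ can be combined with the rate $n^{-1/2}$ for $a$ if and only if $\alpha\le\beta+\gamma-d/2$.

**Proof.** Put $M=n\rho_n^2$. In (i) take $(a_*,g)=(0,0)$. Choose $m$, a $d$th power of an integer, with $m/M\to\infty$ so slowly that $m=o(n)$ and $m^{-(\beta+\gamma)/d}\gg\varepsilon_n\vee n^{-1/2}$.

Divide $[0,1]^d$ into $m$ equal cubes. In the $k$th cube place a rescaled copy $\varphi_k$ of a fixed smooth function with values in $[0,1]$, supported in the interior and equal to one on a central subcube. By regularity of the design, $|\varphi_k|^2\asymp n/m$. With $\sigma,\xi,\xi'$ as in Lemma 5.2, set
$$
f_0=g+cm^{-\beta/d}\sum_k\xi_k\varphi_k,\qquad w=cm^{-\gamma/d}\sum_k\xi_k'\varphi_k,\qquad a_0=a_*+\sigma\delta/2,
$$
where
$$
\delta=c^2m^{-(\beta+\gamma)/d}\,n^{-1}\sum_k|\varphi_k|^2\asymp m^{-(\beta+\gamma)/d}.
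$$
For a small constant $c>0$ and large $n$ this triple lies in $\mathcal M$.

Let $X=f_0-g+Z\in\mathbb R^n$, and let $\mathcal F$ be the $\sigma$-field it generates, which is independent of $\sigma$. With $h=f-g$, and since $|U|^2=n$, the log likelihood is, up to a constant,
$$
-\tfrac12|X-h|^2+(a-a_0)\langle U,X-h\rangle-\tfrac n2(a-a_0)^2 .
$$
Furthermore,
$$
\langle U,X\rangle=\langle w,f_0-g\rangle+O_P(\sqrt n)=-n\sigma\delta+e,\qquad e=o_P(n\delta).
$$
Put $t=2(a-a_*)/\delta$, so that $a-a_0=\delta(t-\sigma)/2$, and let $W=\delta\langle U,h\rangle$ and $\Lambda=n\delta^2/4$. Up to terms free of $(a,f)$, the log likelihood becomes
$$
\Big[-\tfrac12|X-h|^2-\tfrac18n\delta^2t^2\Big]-\Lambda\sigma t+R,\qquad R=\tfrac12(t-\sigma)(\delta e-W).
$$
The bracket is $\mathcal F$-measurable and nonpositive, and we absorb its exponential into the prior. Let $P$ be the orthogonal projection onto the span of the $\varphi_k$. For a sequence $\eta_n\to0$ let
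$$
G=\{(a,f):-1\le t\le2,\ |Ph|\le\eta_n\sqrt m,\ |h|\le\eta_n\sqrt n\}.
$$
Then (5.1) holds on $G$.

Given $X$ and the random triple, the treatments are independent with means $w(v_l)$. By Hoeffding's lemma, the conditional expectation of $e^{sW}$ is at most
$$
\exp\big(s\delta\langle w,h\rangle+\tfrac12s^2\delta^2|h|^2\big).
$$
On $G$ we have $\delta^2|h|^2=o(\Lambda)$. Also $\delta\langle w,h\rangle=\langle\xi',z\rangle$, where $z_k=c\delta m^{-\gamma/d}\langle\varphi_k,h\rangle$ and $|z|\lesssim\eta_n\sqrt n\,\delta m^{-\gamma/d}$.

The vector $X$ depends on the signs only through $T_k=\langle X,\varphi_k\rangle/|\varphi_k|$. These variables are as in Lemma 5.2, with $b\asymp\sqrt n\,m^{-1/2-\beta/d}\to0$. That lemma gives (5.2), because $b|T||z|+|z|^2=O_P(\eta_nn\delta^2)$. By Lemma 5.1,
$$
Q_n\big(|a-a_0|\le\varepsilon_n,\ |Ph|\le\eta_n\sqrt m,\ |h|\le\eta_n\sqrt n\big)\to0\quad\text{in probability}. \tag{4.2}
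$$

Note that $|f_0-g|+\sqrt n\delta\lesssim\sqrt n\,m^{-\beta/d}\lesssim\sqrt M$. If $\|f-f_0\|_n\le\rho_n$, then $|h|\lesssim\sqrt M=o(\sqrt m)$. Thus (4.2) proves (i).

For (ii), condition on the triple and on $U$. Then $Y$ is a Gaussian shift with mean $aU+f$, and the hypothesis of Lemma 5.3 holds with a multiple of $M$. Apply the lemma to $P$ and to the identity. With posterior probability tending to one, the vector $D=(a-a_0)U+f-f_0$ satisfies $|PD|=o(\sqrt m)$ and $|D|=o(\sqrt n)$. If moreover $|a-a_0|\le\varepsilon_n$, then $|h-D|\lesssim\sqrt M$. So, for suitable $\eta_n$, the two restrictions on $h$ can be removed from (4.2). This proves (4.1).

For (iii), let $E\subset\mathbb R^n$ be the space of piecewise polynomials of degree at most $\lceil\beta\vee\gamma\rceil$ on a partition into a number of equal cubes of order $M$. Take the flat prior on $\mathbb R\times E$. Let $P$ now be the projection onto $E$, and put $\tilde U=(I-P)U$.

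Since $|PU|\le|w|+|P(U-w)|\le\sqrt n/2+O_P(\sqrt M)$, we have $n/2\le|\tilde U|^2\le n$ with probability tending to one. The posterior of $a$ is then $N(\hat a,|\tilde U|^{-2})$, where
$$
|\tilde U|^2(\hat a-a_0)=\langle\tilde U,Z\rangle+\langle(I-P)w,(I-P)f_0\rangle+\langle U-w,(I-P)f_0\rangle .
$$
Given $U$, the first term is $N(0,|\tilde U|^2)$. By Taylor approximation the second is $O(n\delta_n)$ and the third is $O_P(\sqrt nM^{-\beta/d})=o_P(\sqrt n)$. This proves the assertions on $a$.

Given $a$, a posterior draw of $f$ satisfies
$$
f-f_0=-(I-P)f_0+P(Z+Z')-(a-a_0)PU,
$$
with $Z'$ an independent standard normal vector. Its norm is $O_P(\sqrt M)$, which is the assertion on $f$. ∎

For a prior that does not change with $n$, the condition in (ii) holds as soon as the prior gives some weight to the model.

**Corollary 4.2.** *Let $\Pi$ be a fixed Borel prior on $\mathbb R\times C([0,1]^d)$, and let $B=\{(a,f):|a|<1,\ \|f\|_{C^\beta}<1\}$.*

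(i) *If $\gamma<d/2$ and $\Pi(B)>0$, then (4.1) holds for every $\varepsilon_n=o(n^{-(\beta+\gamma)/(2\beta+d)})$.*

(ii) *If $\beta+\gamma\le d/2$ and the support of $\Pi$ meets $B$, then (4.1) holds for some $\varepsilon_n\gg n^{-1/2}$.*

*In both cases the posterior of $a$ does not contract at rate $n^{-1/2}$ uniformly over $\mathcal M$.*

**Proof.** In (i), $\Pi$ charges a closed ball of radius less than one. For small $\rho$ this ball is covered by $\exp(C\rho^{-d/\beta})$ balls of radius $\rho$ for the norm $|a|+\|f\|_\infty$, with centres in it. One of these has mass at least a multiple of $\exp(-C\rho^{-d/\beta})$. Apply Theorem 4.1(ii) with $\rho_n$ a large multiple of $n^{-\beta/(2\beta+d)}$. The condition $\sqrt n\delta_n\to\infty$ is then equivalent to $\gamma<d/2$.

In (ii), the prior mass condition holds at a point of the support in $B$ if $\rho_n\to0$ sufficiently slowly. Moreover $\sqrt n\delta_n\ge1/\rho_n\to\infty$. ∎

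If $\beta+\gamma>d/2$, a frequentist can use the estimator $\hat a$ above with a large space $E$, and next estimate $f$ from $Y-\hat aU$ with a smaller one. This attains both optimal rates. For $\gamma<d/2$ no posterior of the kind considered here does so. With $d=1$, $\beta=2$ and $\gamma=0$, for instance, a prior that charges $B$ recovers the treatment effect no faster than $n^{-2/5}$ in the worst case. A prior that recovers it uniformly at rate $n^{-1/2}$ recovers $f$ no faster than $n^{-3/8}$.

## 5. Auxiliary lemmas

The first lemma is the reason that no structure is required of the prior. If the likelihood tilts a functional to the left as its true value moves to the right, then any one measure can compensate for this only on a small set of true values. All objects in the lemma may depend on $n$, except the constant $C$.

**Lemma 5.1.** *Let $\sigma$ be uniform on $[0,1]$ and independent of a $\sigma$-field $\mathcal F$. Let $G$ be a measurable set of parameters, $t:G\to[-1,2]$ a measurable map, $\mu$ an $\mathcal F$-measurable finite measure on $G$, and $\Lambda\to\infty$. Let $Q$ be a random probability measure whose restriction to $G$ is a random multiple of $e^{-\Lambda\sigma t+R}\,d\mu$. Suppose that the jointly measurable random functions $R$ and $W$ satisfy, with probability tending to one,*
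$$
-C|W|-CW^2/\Lambda-o_P(\Lambda)\le R\le C|W|+o_P(\Lambda), \tag{5.1}
$$
*and that, for every fixed $s\in\mathbb R$,*
$$
\log\mathrm E(e^{sW}\mid\mathcal F)\le o_P(\Lambda), \tag{5.2}
$$
*both uniformly on $G$. Then $Q(\theta\in G:|t(\theta)-\sigma|\le\eta_n)\to0$ in probability, for every $\eta_n\to0$.*

**Proof.** Fix an integer $k$. For $i=1,\ldots,k$ let $s_i=i/k$ and $G_i=\{\theta\in G:|t(\theta)-s_i|\le2/k\}$. Put $I=\lceil k\sigma\rceil$. For large $n$ the set of interest is contained in $G_I$.

If $\mu(G_i)>0$, let $\mu_i$ be the normalized restriction of $\mu$ to $G_i$. By (5.2), Fubini's theorem and Markov's inequality given $\mathcal F$,
$$
\log\int e^{C|W|}\,d\mu_i=o_P(\Lambda).
$$
A bound $\mathrm E(e^{|W|}\mid\mathcal F)\le2e^\zeta$ with $\zeta\ge0$ implies $\mathrm E(W^2\mid\mathcal F)\le2\zeta^2+8$. Hence also $\int W^2\,d\mu_i=o_P(\Lambda^2)$. By (5.1), with Jensen's inequality for the lower bound, $\log\int e^R\,d\mu_i=o_P(\Lambda)$.

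On $G_i$ we have $|\sigma t-s_Is_i|\le4/k$. Thus, with probability tending to one, for all $i$ and a factor $c_n$ common to all $i$,
$$
Q(G_i)=c_n\,\mu(G_i)\,e^{-\Lambda(s_Is_i+e_i)},\qquad|e_i|\le5/k. \tag{5.3}
$$

Call $i$ *favoured* if $\mu(G_i)>0$ and
$$
\mu(G_i)\,e^{-\Lambda s_i^2}\ge\mu(G_j)\,e^{-\Lambda(s_is_j+11/k)}\qquad\text{for all }j.
$$
If $I$ is not favoured, (5.3) gives $Q(G_I)\le e^{-\Lambda/k}\max_jQ(G_j)\le e^{-\Lambda/k}$.

If $i$ and $j$ are both favoured, multiplying their two inequalities gives $(s_i-s_j)^2\le22/k$. The set of favoured indices is $\mathcal F$-measurable, while $I$ is uniform and independent of $\mathcal F$. So $I$ is favoured with probability at most $\sqrt{22/k}+1/k$. Let $n\to\infty$ and then $k\to\infty$. ∎

**Lemma 5.2.** *Let $\sigma$ be uniform on $[0,1]$ and, given $\sigma$, let $\tau_1,\ldots,\tau_m$ be independent signs with mean $-\sigma$. Independently of these, let $\xi_k$ be uniform signs and $Z_k$ standard normal variables, all independent. Put $\xi_k'=\xi_k\tau_k$ and $T_k=b_k\xi_k+Z_k$, where $0\le b_k\le b\le1$. Then $T$ is independent of $\sigma$, $\|T\|=O_P(\sqrt m)$, and for every $z\in\mathbb R^m$,*
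$$
\log\mathrm E(e^{\langle\xi',z\rangle}\mid T)\le b\|T\|\|z\|+\tfrac12\|z\|^2 .
$$

**Proof.** The first two assertions are immediate. Given $(T,\sigma)$, the $\xi_k'$ are independent signs with means $-\sigma\tanh(b_kT_k)$, which are at most $b|T_k|$ in absolute value. Apply Hoeffding's lemma and the Cauchy–Schwarz inequality, and average over $\sigma$. ∎

**Lemma 5.3.** *Let $X=h_0+Z$ be a standard Gaussian shift on a separable Hilbert space. Let the prior satisfy $\Pi(\|h-h_0\|^2\le M)\ge e^{-M}$ with $M\ge1$. Let $P$ be an orthogonal projection of rank $k$, and put $\eta=(M/k)^{1/5}$. If $k/M\to\infty$, then*
$$
\mathrm E\,\Pi\big(\|P(h-h_0)\|>\eta\sqrt k\mid X\big)\to0,
$$
*uniformly in $h_0$, $\Pi$ and $P$.*

**Proof.** Consider the test that rejects when $\|P(X-h_0)\|^2>k+\eta^2k/2$. Its size is at most $8/(\eta^4k)$, by Chebyshev's inequality.

A chi-square variable with $k$ degrees of freedom and noncentrality $v$ is below $k+v-2\sqrt{(k+2v)x}$ with probability at most $e^{-x}$ [3, Lemma 8.1]. It is also stochastically increasing in $v$. Taking $v=\eta^2k$ shows that the error of the second kind is at most $e^{-\eta^4k/48}$ whenever $\|P(h-h_0)\|>\eta\sqrt k$.

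By Jensen's inequality on the ball $\{\|h-h_0\|^2\le M\}$, the integrated likelihood ratio is at least $e^{-3M/2+V}$, where $V$ is centred normal with variance at most $M$. The expectation in the lemma is therefore bounded by
$$
\frac8{\eta^4k}+\Pr\Big(V<\frac{3M}2-\frac{\eta^4k}{96}\Big)+e^{-\eta^4k/96}.
$$
This tends to zero, because $\eta^4k/M=(k/M)^{1/5}\to\infty$. ∎

## 6. Further references

Sufficient conditions for semiparametric Bernstein–von Mises theorems are given in [1, 4, 7, 15], and for inverse problems recently in [13]. Failures caused by bias were found for Gaussian priors in [5, 12] and for particular adaptive priors in [7, 18]. The loss of half a derivative for linear functionals under Gaussian priors is due to [12] and is discussed in [22]. In partially linear regression, the need to undersmooth a partial spline was noticed by Rice [16], and the corresponding effect for shrinkage priors is called regularization-induced confounding in [11]. The lower bounds above show that no change of prior avoids the loss, as long as the prior ignores $\psi$ or $w$. The upper bounds are classical least squares calculations; compare [9].

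The closest work in spirit is that of Robins and Ritov [19] and of Ritov, Bickel, Gamst and Kleijn [17]. The first shows that methods which ignore known sampling weights fail when the nuisance functions are not smooth. The second gives examples, among them partially linear and white noise models, in which Bayes estimators miss the optimal rate. To our knowledge, the exact relation between the two posterior rates for arbitrary priors at every level of smoothness is new, and so is the obstruction from prior mass at a single point.

The idea of perturbing two functions by dependent random signs comes from [19, 20]. Our use of it differs from a minimax argument: the alternatives here are easy to tell apart from the data, and Lemma 5.1 shows that the posterior nevertheless fails to do so. Inequalities between the bias and variance of estimators appear in [8], and limits on plugging one estimator into all linear functionals in [2]. These place no restriction on the estimation of a single given coefficient.

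The assumption that the prior ignores $\psi$ or $w$ cannot be dropped. If $w$ is added to the space $E$ in the proof of Theorem 4.1(iii), the term of order $n\delta_n$ vanishes. Priors that use an estimated propensity score, as in [15], fall outside our theorems. So do models in which the treatment effect is itself an unknown function.
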